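# Obvious Manipulability of Voting Rules on Restricted Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategyproof voting rule stays strategyproof when the set of admissible rankings shrinks. A rule that is not obviously manipulable (NOM) need not stay NOM. We ask which rules are NOM on every domain of rankings shared by the voters. For $n\ge3$ voters, plurality, STV and plurality with runoff are. In contrast, for every odd $n\geq5$, no Condorcet extension is, once the number $m$ of outcomes is large enough. Nine outcomes suffice for five voters. For large odd $n$, the boundary between possibility and impossibility lies at $m=(2+o(1))\ln n/\ln\ln n$. The Borda rule has a boundary of the same order, and it is obviously manipulable on the single-peaked domain whenever $m>n$. These negative results do not depend on how ties are broken.

**Keywords:** Social choice · voting · obvious manipulation · domain restrictions · Condorcet extensions.

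## 1 Introduction

In most elections, many rankings of the candidates never occur. Voters may agree on a left-to-right axis, or each may adopt the ranking recommended by a party. Since the work of Black [6], such restrictions have been regarded as good news. They offer a way around the Gibbard–Satterthwaite theorem [8, 15], and they can never create a manipulation.

Another way around the theorem is to weaken strategyproofness. Troyan and Morrill [16] call a misreport an *obvious manipulation* if it improves the worst or the best outcome that an agent can receive. Aziz and Lam [4] brought this notion to voting. They showed that plurality, STV, the Borda rule and all Condorcet extensions are *not obviously manipulable (NOM)*.

These two approaches interfere with each other. The proofs in [4] observe that, whatever a voter reports, the others could elect her least preferred outcome by ranking it first. If nobody would cast such a ballot, her worst case changes, and a misreport may improve it. We therefore ask which rules are *hereditarily NOM*, that is, NOM on every domain. Such a rule is safe against a voter who knows which rankings can occur but not how many voters hold each.

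***Contributions.*** Our main result is that, for odd $n\ge5$, Condorcet consistency and hereditary NOM are incompatible when there are enough outcomes. It assumes nothing else about the rule, not even anonymity. We determine the number of outcomes needed up to a factor $1+o(1)$, in terms of

$$L(n)=\frac{\ln n}{\ln\ln n}.$$

We also show that the restriction to odd $n\ge5$ is necessary, and we treat the other standard rules. Table 1 gives an overview.

| Rule | NOM on every domain | OM on some domain |
|---|---|---|
| Plurality, STV, plurality with runoff | always | never |
| Condorcet extensions, $n=3$ or $n$ even | some rule, for every $m$ | |
| Condorcet extensions, $n=5$ | | every rule, if $m\ge9$ |
| Condorcet extensions, large odd $n$ | some rule, if $m\le(2-\eta)L(n)$ | every rule, if $m\ge(2+\eta)L(n)$ |
| Borda, large $n$ | if $m\le(\frac23-\eta)L(n)$ | if $m\ge C\,L(n)$ |
| $k$-approval, $2\le k<m$, fixed tie-break order | never | always |

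*Table 1: Summary for $n,m\ge3$. OM means obviously manipulable, $\eta>0$ is fixed, and $C$ is an absolute constant.*

Aziz and Lam found that some rules are OM when outcomes are numerous relative to voters. On restricted domains this extends to the Borda rule and, for odd $n$, to every Condorcet extension, and the number of voters may be superexponential in $m$.

## 2 Related Work

The closest work is that of Aziz and Lam [4], who consider only the unrestricted domain. Arribillaga and Bonifacio [2] characterize the tops-only NOM rules. They take rules designed for restricted domains and enlarge the domain, which is the reverse of our question. Strategyproofness on restricted domains is well studied, for example by Moulin [12] for single-peaked preferences and by Barbie et al. [5] for the Borda rule. To our knowledge, the inheritance of NOM by subdomains of a voting rule has not been examined.

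NOM has been strengthened in other ways. Arribillaga et al. [3] allow coalitions to manipulate, and Ikeda [10] requires truth-telling to be a best response in every worst-case scenario. Plurality fails both requirements in general, whereas it satisfies ours. Conitzer et al. [7] and Reijngoud and Endriss [14] also study partially informed voters, but they compare reports by dominance.

Our main theorem resembles Moulin's no-show paradox [13] in that it covers all Condorcet extensions. That paradox persists with four outcomes as the electorate grows, while ours disappears for every fixed $m$.

Two of our ingredients are borrowed. The guarded ballots of Section 5 are modified group-separable preferences in the sense of Inada [11]. The sharp bound on $m$ uses the ill-conditioned matrices of Alon and Vũ [1], which build on a construction of Håstad [9].

## 3 Preliminaries

There are $n\ge3$ voters and a set $O$ of $m\ge3$ outcomes. A *ballot* is a strict ranking of $O$, and a *profile* assigns a ballot to each voter. A voting rule $f$ maps each profile to an outcome. A *domain* is a nonempty set $D$ of ballots. For a voter $i$ and $Q\in D$, let

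$$\Omega_i(Q)=\{f(Q,\pi_{-i}):\pi_{-i}\in D^{n-1}\}$$

be the set of outcomes that are possible on $D$ when $i$ reports $Q$.

**Definition 1.** A rule is *obviously manipulable (OM) on $D$* if there are a voter $i$ and ballots $P,Q\in D$ such that, according to $P$, the worst outcome in $\Omega_i(Q)$ is better than the worst outcome in $\Omega_i(P)$, or the best outcome in $\Omega_i(Q)$ is better than the best outcome in $\Omega_i(P)$. Otherwise it is *NOM on $D$*. It is *hereditarily NOM* if it is NOM on every domain.

Under a unanimous rule, $\Omega_i(P)$ contains the first choice of $P$, so the best case cannot be improved. Such a rule is thus NOM on $D$ if and only if the following holds for all $i$ and all $P,Q\in D$:

$$\text{for each }x\in\Omega_i(P),\text{ some }z\in\Omega_i(Q)\text{ equals }x\text{ or lies below }x\text{ in }P.\tag{1}$$

An outcome *beats* another if more than half of the voters prefer it. A *Condorcet winner* beats all other outcomes, and a *Condorcet extension* elects it whenever it exists. The *Condorcet–plurality rule* elects the Condorcet winner if there is one, and a plurality winner otherwise. Following [4], a rule is *almost-unanimous* if any outcome ranked first by at least $n-1$ voters wins.

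A *positional scoring rule* has scores $s_1\ge\dots\ge s_m$ with $s_1>s_m$. Each ballot awards $s_j$ points to its $j$th outcome, and an outcome with the largest total wins. The rule is *strict* if the scores are distinct. The Borda rule has $s_j=m-j$, and $k$-approval has $k$ ones followed by zeros. Ties are broken arbitrarily unless we say otherwise.

We write $\mathbf 1$ for an all-ones vector and $|w|$ for the sum of the entries of a nonnegative vector $w$. Inequalities between vectors are entrywise.

## 4 Sufficient Conditions for being Hereditarily NOM

Our first condition says that the winner is never much of a compromise.

**Theorem 1.** *An almost-unanimous rule is hereditarily NOM if, at every profile, each voter weakly prefers the winner to the first choice of some voter.*

*Proof.* Let $T$ be the set of first choices of the ballots in $D$. By almost-unanimity, $T\subseteq\Omega_i(Q)$ for every $Q\in D$. By assumption, $P$ weakly prefers each $x\in\Omega_i(P)$ to some member of $T$. This gives (1). ∎

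**Corollary 1.** *Plurality, STV and plurality with runoff are hereditarily NOM. So is the Condorcet–plurality rule if $n\in\{3,4\}$.*

*Proof.* All four rules are almost-unanimous. The first three always elect some voter's first choice. Now let $n\le4$, and suppose a voter ranks $x$ below another voter's first choice $t$. Then two voters prefer $t$ to $x$, so $x$ is not a Condorcet winner. ∎

Our second condition is that there are very many voters. It rests on a standard rounding argument, which is given in the appendix.

**Lemma 1.** *Let $A$ be an integer matrix with at most $m$ rows and entries of absolute value at most $\Delta$, where $\Delta\ge1$. Suppose $Aw>0$ for some real $w\ge0$. Then for every integer $\ell\ge2m^2(\Delta\sqrt m)^m$ there is an integer vector $w'\ge0$ with $|w'|=\ell$ and $Aw'>\Delta\mathbf 1$.*

**Theorem 2.** *The Condorcet–plurality rule is hereditarily NOM if $n>2m^{m/2+2}$.*

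*Proof.* Let $x\in\Omega_i(P)$ and $Q\in D$. We show that $x\in\Omega_i(Q)$. If $x$ is the first choice of a ballot in $D$, this follows from almost-unanimity.

Otherwise $x$ is the Condorcet winner of a profile over $D$. Let $A$ have a row for each $z\ne x$ and a column for each ballot in $D$. The entry is $1$ if the ballot prefers $x$ to $z$, and $-1$ if not. Lemma 1 with $\Delta=1$ gives $n-1$ ballots from $D$ under which $x$ wins every pairwise contest by a margin of at least $2$. It remains the Condorcet winner when $Q$ is added. ∎

## 5 Condorcet Extensions

We next show that, for large odd $n$, no Condorcet extension does asymptotically better than Theorem 2. The difficulty is that a rule may do anything at a profile without a Condorcet winner. We therefore build domains in which a voter who casts certain ballots meets such a profile only in tightly controlled circumstances. The number of voters is odd until Section 5.4.

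### 5.1 Guarded Ballots

Divide the outcomes into *guards* $g_1,\dots,g_t$ and a *core* $K$, which contains two special outcomes $x$ and $y$.

**Definition 2.** A *guarded ballot* with sign vector $v\in\{\pm1\}^t$ lists

1. the guards with $v_j=-1$, by increasing index,
2. the core, in some order,
3. the guards with $v_j=+1$, by decreasing index.

After this, one core outcome may be *dropped*, meaning that it is moved to last place.

A list of vectors is *positive* if every coordinate of its sum is positive. A profile of guarded ballots is positive if the list of its sign vectors is.

**Lemma 2.** *If a profile of guarded ballots is not positive, then some guard is a Condorcet winner. If it is positive, then any core outcome that no voter drops beats all guards.*

*Proof.* No coordinate sums to zero, as $n$ is odd. Let $j$ be the first coordinate with a negative sum. The majority with $v_j=-1$ ranks $g_j$ above the core and above all later guards. For each $i<j$, the majority with $v_i=+1$ ranks $g_j$ above $g_i$. The second claim is immediate from Definition 2. ∎

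The next lemma isolates the strategic argument.

**Lemma 3.** *Let $D_0$ be a set of guarded ballots that includes $Q$ and $B$. Let $P,B'\notin D_0$ be guarded ballots, and put $D_1=D_0\cup\{P\}$ and $D_2=D_0\cup\{B'\}$. Suppose that $P$ has $x$ and $y$ in its last two places, $Q$ ranks $x$ last, $B$ ranks $y$ last, and*

- *(a) there is a positive profile over $D_1$ containing $P$, and every such profile has Condorcet winner $x$;*
- *(b) every positive profile over $D_1$ containing $Q$ contains $B$ but not $P$;*
- *(c) every positive profile over $D_2$ containing $B'$ has a Condorcet winner in $K\setminus\{x\}$.*

*Then every Condorcet extension is OM on $D_1$ or on $D_2$.*

*Proof.* Suppose a Condorcet extension $f$ is NOM on both domains. By (a), $x\in\Omega_1(P)$ on $D_1$. By (1), there is a profile $\pi$ over $D_1$ in which voter 1 reports $Q$ and $f(\pi)\in\{x,y\}$. This profile is positive by Lemma 2. By (b), it contains $B$ and is a profile over $D_0$.

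**Case 1 ($f(\pi)=y$).** A voter who casts $B$ in $\pi$ receives her last choice. On $D_1$ she can report $P$ instead. By Lemma 2 and (a), the winner is then always a guard or $x$. This is an obvious manipulation.

**Case 2 ($f(\pi)=x$).** Voter 1, who casts $Q$, receives her last choice. On $D_2$ she can report $B'$ instead. By Lemma 2 and (c), $x$ then never wins. This is again an obvious manipulation. ∎

Repeating a coordinate in all sign vectors adds a guard and preserves the hypotheses of Lemma 3. A construction for $m$ outcomes therefore gives one for every larger number.

### 5.2 Five Voters

**Lemma 4.** *For $n=5$, ballots as in Lemma 3 exist with $m=9$.*

*Proof.* Take four guards and the core $\{x,y,z_2,z_3,z_4\}$. Let $D_0=\{Q,B,R_2,R_3,R_4\}$, with the following rankings from best to worst:

$$\begin{array}{l|ccccccccc}
P&g_1&g_2&g_3&g_4&z_2&z_3&z_4&x&y\\
Q&g_1&g_2&g_3&g_4&z_2&z_3&z_4&y&x\\
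B&g_1&x&z_2&z_3&z_4&g_4&g_3&g_2&y\\
B'&g_1&y&z_4&z_3&z_2&g_4&g_3&g_2&x\\
R_2&g_2&z_2&x&y&z_3&z_4&g_4&g_3&g_1\\
R_3&g_3&z_3&y&x&z_2&z_4&g_4&g_2&g_1\\
R_4&g_4&z_4&y&x&z_2&z_3&g_3&g_2&g_1
\end{array}$$

Call $P$ and $Q$ *outsiders*. They have sign vector $-\mathbf 1$. A ballot has *role $j$* if its sign vector is negative in coordinate $j$ only. Thus $R_j$ has role $j$, while $B$ and $B'$ have role 1 and drop $y$ and $x$ respectively.

A profile with $q$ outsiders and $w_j$ ballots of role $j$ is positive exactly when $q+w_j\le2$ for all $j$. Summing over $j$ shows that $q\le1$, and that $q=1$ forces every $w_j=1$. This proves (b).

It also shows that the only positive profile over $D_1$ containing $P$ is $(P,B,R_2,R_3,R_4)$, up to order. There $x$ beats the guards by Lemma 2. It beats $y$ through $P,B,R_2$, and it beats $z_j$ through $B$ and the two ballots $R_l$ with $l\ne j$. This proves (a).

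For (c), take a positive profile over $D_2$ containing $B'$.

**Case 1 (all roles occur).** At least three of $B',R_2,R_3,R_4$ prefer $y$ to any given rival, so $y$ is the Condorcet winner.

**Case 2 (a role is missing and $B$ does not occur).** Here $q=0$. By Lemma 2, $y$ beats the guards. Only $R_2$ prefers $x$ to $y$, only $R_j$ prefers $z_j$ to $y$, and each of these ballots occurs at most twice. So $y$ is the Condorcet winner.

**Case 3 (a role is missing and $B$ occurs).** The profile is $(B,B',R_j,R_j,R_l)$ for some $j\ne l$. By Lemma 2, $z_j$ beats the guards. Against any other core outcome it is supported by both copies of $R_j$ and by one of $B,B'$. So $z_j$ is the Condorcet winner. ∎

### 5.3 Larger Electorates

For larger $n$ we use most of the guards to confine all but a bounded number of voters to ballots that cancel out.

**Definition 3.** Let $n\ge c$ be odd positive integers. An *$(n,c)$-filter of dimension $r$* is a set $V\subseteq\{\pm1\}^r\setminus\{-\mathbf 1\}$ such that

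- (F1) some positive list consists of $n-c$ vectors from $V$, with repetition allowed, and $c$ copies of $-\mathbf 1$;
- (F2) every positive list of at most $n+1$ vectors from $V\cup\{-\mathbf 1\}$ has at most $c+1$ copies of $-\mathbf 1$.

In dimension $0$ every list is positive, and $V=\emptyset$ is an $(n,n)$-filter.

**Lemma 5.** *There is a constant $c_0$ such that every odd $n\ge7$ has an $(n,c)$-filter with $7\le c\le c_0$ and dimension at most $(2+o(1))L(n)$.*

The proof is in the appendix.

**Lemma 6.** *If there is a $(n,2h+1)$-filter $V$ of dimension $r$ with $h\ge3$, then ballots as in Lemma 3 exist with $m=r+2\binom{2h}{h+1}+2$.*

*Proof.* The core is $\{x,y\}$. There is a *filter guard* for each coordinate of $V$. There is also a guard $g_{S,\sigma}$ for each $(h+1)$-element set $S\subseteq\{1,\dots,2h\}$ and each $\sigma\in\{\pm1\}$. We use three kinds of ballots.

- The *outsiders* $P$ and $Q$ have sign vector $-\mathbf 1$. The ballot $P$ prefers $x$ to $y$, and $Q$ prefers $y$ to $x$.
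- A ballot of *role* $j\in\{1,\dots,2h\}$ has sign $-1$ at the filter guards, and sign $+1$ at $g_{S,\sigma}$ exactly when $j\in S$. The ballots of role 1 are $B$, which drops $y$, and $B'$, which drops $x$. For $j\ge2$ there is one ballot $R_j$ of role $j$. It prefers $x$ to $y$ exactly when $j\le h$.
- For $v\in V$ and $\tau\in\{\pm1\}$, the ballot $H_{v,\tau}$ has signs $v$ at the filter guards and sign $\sigma\tau$ at $g_{S,\sigma}$. It prefers $y$ to $x$ exactly when $\tau=+1$.

Only $B$ and $B'$ drop an outcome. Let $D_0$ consist of all these ballots except $P$ and $B'$.

Consider a positive profile with $q$ outsiders and $w_j$ ballots of role $j$. Let $\delta$ be the sum of $\tau$ over its $H$-ballots. Property (F2) gives

$$q+\sum_jw_j\le2h+2.\tag{2}$$

Positivity at $g_{S,+1}$ and $g_{S,-1}$ gives

$$\sum_{j\in S}w_j-\sum_{j\notin S}w_j\ge1+q+|\delta|.\tag{3}$$

Sort the $w_j$ as $a_1\le\dots\le a_{2h}$, and let $S$ index the $h+1$ smallest. The left side of (3) is then at most $a_1+a_2-(a_{2h}-a_3)$. In particular $a_2\ge1$. If $a_3\ge2$, then $\sum_jw_j\ge4h-3>2h+2$, contrary to (2). Hence $a_2=a_3=1$, and (3) implies

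$$(1-a_1)+(a_{2h}-1)+q+|\delta|\le1.\tag{4}$$

All four terms are nonnegative integers.

Call a list of ballots *balanced* if each role occurs once, $q=0$ and $\delta=0$. A balanced list has even length, so our profile is not balanced. By (4), it departs from balance in exactly one of four ways:

1. one role is missing;
2. one role occurs twice;
3. there is one outsider;
4. $|\delta|=1$.

In the second case no further role is doubled. Indeed, $\delta=0$ makes the number of $H$-ballots even, so $\sum_jw_j$ is odd, and it equals $2h+1$ by (2).

A positive profile over $D_1$ that contains $P$ or $Q$ is in the third case. It has a single outsider, and role 1 is filled by $B$. This proves (b).

If the outsider is $P$, then $x$ beats $y$, since the remaining voters are evenly split. It also beats the guards, by Lemma 2. To see that such a profile exists, take $P,B,R_2,\dots,R_{2h}$ together with $H$-ballots for the $n-2h-1$ vectors of $V$ in (F1). Give half of these $\tau=+1$ and half $\tau=-1$. This proves (a).

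For (c), take a positive profile over $D_2$ containing $B'$. We show that $y$ is its Condorcet winner. In a balanced list with $B'$ in role 1, $y$ leads $x$ by a margin of $2$. Each of the four departures changes this margin by one, so $y$ beats $x$.

If $B$ does not occur, $y$ beats the guards by Lemma 2. If $B$ occurs, then role 1 is the doubled role and $q=\delta=0$. Dropping $y$ in $B$ does not affect its contests with the filter guards, where $B$ has sign $-1$. So $y$ wins these contests by positivity. Against $g_{S,\sigma}$ the $H$-ballots cancel. Of the other $2h+1$ voters, $y$ is supported by one for each role in $S$, with $B'$ serving for role 1. These $h+1$ voters form a majority. ∎

Lemmas 3–6 together give our main result.

**Theorem 3.** *For each odd $n\ge5$ there is a number $\mu(n)$ such that no Condorcet extension with $n$ voters and $m\ge\mu(n)$ outcomes is hereditarily NOM. In fact, for such $n$ and $m$ there are two domains such that every Condorcet extension is OM on at least one of them. One can take $\mu(5)=9$ and $\mu(n)\le(2+o(1))L(n)$.*

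**Corollary 2.** *Fix $\eta>0$ and let $n$ be odd and sufficiently large. A hereditarily NOM Condorcet extension exists if $m\le(2-\eta)L(n)$, and none exists if $m\ge(2+\eta)L(n)$.*

*Proof.* If $m\le(2-\eta)L(n)$, then $2m^{m/2+2}\le n^{1-\eta/2+o(1)}$, so Theorem 2 applies. The second claim follows from Theorem 3. ∎

*Remark 1.* The proof of Lemma 3 uses only which outcomes are possible. Theorem 3 therefore also covers randomized rules that elect a Condorcet winner with certainty, if every outcome with positive probability counts as possible. By comparison, random tie-breaking makes every positional scoring rule NOM on the unrestricted domain [4, Appendix].

### 5.4 Even Electorates

When $n$ is even, a profile that splits evenly between two first choices has no Condorcet winner. An artificial rule can use these profiles to threaten every voter with her last choice. The appendix turns this idea into a proof of the following theorem.

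**Theorem 4.** *Let $n\ge3$. A hereditarily NOM Condorcet extension exists for every $m$ if and only if $n=3$ or $n$ is even.*

## 6 Positional Scoring Rules

### 6.1 k-Approval

On the unrestricted domain, $k$-approval is NOM when $n>\frac{m-2}{m-k}$ [4, Theorem 3]. On restricted domains, adding voters does not help.

**Theorem 5.** *A positional scoring rule with $s_1=s_2$ and a fixed tie-break order is OM on some domain of two ballots. Hence $k$-approval with a fixed tie-break order is hereditarily NOM if and only if $k=1$.*

*Proof.* Let $a$ and $b$ have the highest and second highest tie-break priority. Let $P$ begin with $b,a$, and let $Q$ rank $b$ first and $a$ last. On $\{P,Q\}$, the outcome $b$ always has the largest possible score. If everyone reports $P$, then $a$ wins the tie. If anyone reports $Q$, then $b$ wins. So $Q$ is an obvious manipulation for $P$. The case $k=1$ is part of Corollary 1. ∎

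### 6.2 Strict Positional Scoring Rules

A strict rule has *weakly diminishing differences* if $s_j-s_{j+1}$ is nonincreasing in $j$. Such rules are NOM on the unrestricted domain [4, Theorem 4]. The *single-peaked domain* consists of the ballots whose initial segments are all intervals of the axis $o_1,\dots,o_m$.

**Theorem 6.** *Consider a strict rule with weakly diminishing differences, and let $\theta=\frac{s_1-s_m}{s_1-s_2}+1$. On the single-peaked domain, the rule is NOM if $n>\theta$ and OM if $n<\theta$. For the Borda rule, $\theta=m$.*

*Proof.* If $n>\theta$, then $(n-1)(s_1-s_2)>s_1-s_m$, so the rule is almost-unanimous. Every outcome is the first choice of a single-peaked ballot, so $\Omega_i(Q)=O$ for all $Q$.

Now let $n<\theta$ and $P=(o_1,\dots,o_m)$. As in [4], let one voter report $P$ and all others report its reverse. For $j<m$, the lead of $o_m$ over $o_j$ is

$$(n-1)(s_1-s_{m+1-j})-(s_j-s_m).$$

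This is positive, because $n\ge3$ and $s_1-s_{m+1-j}\ge s_j-s_m>0$. So the voter can receive her last choice.

Suppose she reports $(o_{m-1},o_{m-2},\dots,o_1,o_m)$ instead. Any single-peaked ballot that prefers $o_m$ to $o_{m-1}$ ranks these two first and second. Hence $o_{m-1}$ leads $o_m$ by at least $(s_1-s_m)-(n-1)(s_1-s_2)>0$, and $o_m$ never wins. ∎

Unlike the rules in Theorem 5, strict rules recover when there are enough voters.

**Lemma 7.** *A strict rule with integer scores and $s_1-s_m\le\Delta$ is hereditarily NOM if $n>2m^2(\Delta\sqrt m)^m$.*

*Proof.* Let $x$ win at a profile over $D$ in which voter $i$ reports $P$. Among the outcomes with the largest score, let $z$ be the one that $P$ ranks lowest. Give each ballot its multiplicity as a weight, and then reduce the weight of $P$ slightly. Since the rule is strict, $z$ now has a strictly larger weighted score than every other outcome.

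Apply Lemma 1 to the matrix of score differences between $z$ and its rivals. This gives $n-1$ ballots from $D$ under which $z$ leads every rival by more than $\Delta$. So $z\in\Omega_i(Q)$ for every $Q\in D$, and (1) holds. ∎

For the Borda rule, filters show that the number of voters must indeed be $m^{\Theta(m)}$.

**Theorem 7.** *There is a constant $C$ such that, for every $\eta>0$ and all sufficiently large $n$, the Borda rule is hereditarily NOM if $m\le(\frac23-\eta)L(n)$, and OM on some domain if $m\ge C\,L(n)$.*

*Proof.* The first claim is Lemma 7 with $\Delta=m$.

For the second, apply Lemma 5 to the odd member of $\{n,n+1\}$. This gives a filter $V$ with parameter $c\le c_0$ and dimension $r=O(L(n))$. It has two properties.

- (i) Some positive list of $n$ vectors from $V\cup\{-\mathbf 1\}$ contains $-\mathbf 1$. This follows from (F1), after deleting one copy of $-\mathbf 1$ if $n$ is even.
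- (ii) Every list of $n-1$ vectors from $V\cup\{-\mathbf 1\}$ has a coordinate with sum at most $2c+4$. Otherwise we could replace $c+2$ of its vectors by $-\mathbf 1$ and violate (F2).

Let $m\ge(2c+7)r+1$. The outcomes are $x$, guards $g_1,\dots,g_r$, two sets $F_1,F_2$ of $r$ *fillers* each, and a set $Z$ with $|Z|\ge(2c+4)r$. The domain consists of the following ballots.

- For $v\in V\cup\{-\mathbf 1\}$ and $e\in\{1,2\}$, the ballot $R_{v,e}$ has $x$ in position $r+1$ and each $g_j$ in position $r+1+jv_j$. The set $F_e$ occupies the rest of the first $2r+1$ positions. The other fillers come next, and $Z$ comes last.
- The ballot $P$ lists all fillers, then $g_r,\dots,g_1,x$, and then $Z$.
- The ballot $Q$ is $P$ with $x$ moved to last place.

The lead of $x$ over $g_j$ is $jv_j$ points in $R_{v,e}$, $-j$ points in $P$, and $-j-|Z|$ points in $Q$.

Take the list in (i). Represent one copy of $-\mathbf 1$ by $P$, and each other vector $v$ by $R_{v,1}$ or $R_{v,2}$, using the two indices as evenly as possible. Then $x$ outscores every guard and every member of $Z$. A filler leads $x$ by at most

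$$3r+r\left\lceil\tfrac{n-1}2\right\rceil-(r+1)\left\lfloor\tfrac{n-1}2\right\rfloor\le4r-\left\lfloor\tfrac{n-1}2\right\rfloor<0.$$

So $x$ is possible for a voter who reports $P$.

Suppose she reports $Q$ instead. Apply (ii) to the other voters, counting any $P$ or $Q$ among them as $-\mathbf 1$. For some $j$, the lead of $x$ over $g_j$ is at most $j(2c+4)-j-|Z|<0$. Moreover, every ballot ranks $g_1$ above $Z$. The winner is therefore always a guard or a filler, and $P$ prefers all of these to $x$. ∎

## 7 Conclusion

Requiring NOM on every domain separates rules that are all NOM on the unrestricted domain. Plurality, STV and plurality with runoff meet the requirement at every size. The Borda rule, and Condorcet extensions with an odd electorate, can meet it only when $m=O(\ln n/\ln\ln n)$.

Several questions remain. Theorem 3 uses two domains, and we do not know whether a single domain can make every Condorcet extension OM. Our domains for that theorem are purpose-built, so it would be useful to know how particular Condorcet extensions behave on familiar domains. For even $n$, one could require the rule to elect a weak Condorcet winner whenever there is one, which would exclude the artificial rule behind Theorem 4. Finally, the sharp constant for the Borda rule is open.

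## Appendix

***Proof of Lemma 1.*** The polyhedron $\{w\ge0:Aw\ge\mathbf 1\}$ is nonempty and contains no line, so it has a vertex $w$. The nonzero entries of $w$ solve a system $Mw=\mathbf 1$, where $M$ is a nonsingular square submatrix of $A$. In particular there are at most $m$ of them.

By Cramer's rule and Hadamard's inequality, each entry is at most $\Delta^{m-1}m^{m/2}$. Hence $\ell/|w|\ge2m\Delta$. Round each nonzero entry of $\ell w/|w|$ up or down to obtain an integer vector $w'$ with $|w'|=\ell$. Rounding changes the value of each row by less than $m\Delta$, so $Aw'>m\Delta\mathbf 1$. ∎

***Proof of Lemma 5.*** We use the following theorem of Alon and Vũ [1]: *the largest absolute value of an entry in the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$ is $d^{(1/2+o(1))d}$.*

**Step 1.** *For large odd $n$, there is an $(n,n')$-filter of dimension $r=\lfloor2L(n)\rfloor$ with $7\le n'\le n^{o(1)}$.*

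For this $r$ and large $n$ we have $n^{1-o(1)}\le r^{r/2}\le ne^{-L(n)}$. Let $E$ be an invertible 0–1 matrix of order $r-1$ whose inverse has an entry of absolute value $n^{1-o(1)}$. With $J$ the all-ones matrix, put

$$M=\begin{pmatrix}1&\mathbf 1^{\top}\\ \mathbf 1&J-2E\end{pmatrix}.$$

This is an invertible $\pm1$ matrix, and the lower right block of $M^{-1}$ is $-\frac12E^{-1}$.

Let $\lambda$ be a row of $M^{-1}$ that contains the large entry, say row $i$. By negating rows of $M$, we may assume $\lambda\ge0$, so $|\lambda|\ge n^{1-o(1)}$. The vector $w=M^{-1}\mathbf 1$ has $w_i=|\lambda|>0$. By negating columns of $M$ other than column $i$, we may also assume $w\ge0$, and this leaves $\lambda$ unchanged.

The columns $b_1,\dots,b_r$ of $M$ satisfy $\lambda\cdot b_i=1$ and $\lambda\cdot b_j=0$ for $j\ne i$. Fix $l\ne i$ and let $V=\{b_1,\dots,b_r,-b_l\}$. Then $\lambda\cdot v\in\{0,1\}$ for all $v\in V$, so $-\mathbf 1\notin V$.

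Let $u$ be the largest number of copies of $-\mathbf 1$ in a positive list of at most $n+1$ vectors from $V\cup\{-\mathbf 1\}$. Taking the inner product of the sum of such a list with $\lambda$ gives $0<n+1-u|\lambda|$. Hence $u\le n^{o(1)}$.

For a lower bound, Cramer's rule and Hadamard's inequality give $w_j\le r^{r/2}$. Take $\lceil(r+8)w_j\rceil$ copies of each $b_j$. Since $Mw=\mathbf 1$, their sum is at least $8\cdot\mathbf 1$. Their number is at most $r((r+8)r^{r/2}+1)$, which is at most $n-7$ for large $n$. Hence $u\ge7$.

Let $n'$ be the odd member of $\{u-1,u\}$. Then (F2) holds. For (F1), start from a list attaining $u$, and delete one copy of $-\mathbf 1$ if $u$ is even. If the length is now even, every coordinate sum is at least $2$, so we can delete a vector of $V$ and keep the list positive. The length is now odd and at most $n$. Add pairs $b_l,-b_l$ until it equals $n$.

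**Step 2.** *An $(n,n')$-filter $V$ of dimension $r$ and an $(n',c)$-filter $V'$ of dimension $r'$ yield an $(n,c)$-filter of dimension $r+2r'$.*

Using three blocks of coordinates, of sizes $r$, $r'$ and $r'$, define

$$V''=\{(v,\tau\mathbf 1,-\tau\mathbf 1):v\in V,\ \tau=\pm1\}\ \cup\ \{(-\mathbf 1,v',v'):v'\in V'\}.$$

For (F1), take the $n-n'$ vectors $v$ supplied by (F1) for $V$, and give half of them each value of $\tau$. Add $(-\mathbf 1,v',v')$ for each of the $n'$ vectors $v'$ in the list supplied by (F1) for $V'$, including its $c$ copies of $-\mathbf 1$. The resulting list is positive in all three blocks.

For (F2), take a positive list of at most $n+1$ vectors from $V''\cup\{-\mathbf 1\}$. By (F2) for $V$, at most $n'+1$ of them have first block $-\mathbf 1$. When the second and third blocks are added together, all other vectors contribute zero. So the second blocks of these at most $n'+1$ vectors form a positive list. By (F2) for $V'$, at most $c+1$ of them are $-\mathbf 1$.

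**Step 3.** In Step 1 we have $L(n')=o(L(n))$. Choose $c_0$ so large that Step 1 applies to all odd $n>c_0$, with $n'<n$ and $L(n')\le L(n)/4$.

For $7\le n\le c_0$, use the filter of dimension $0$. For $n>c_0$, apply Step 2 to the filter from Step 1 and the filter constructed inductively for $n'$. The resulting dimension satisfies $r(n)\le2L(n)+2r(n')$. Induction gives $r(n)\le4L(n)$, and therefore

$$r(n)\le2L(n)+8L(n')=(2+o(1))L(n).\qquad∎$$

***Proof of Theorem 4.*** Theorem 3 covers odd $n\ge5$, and Corollary 1 covers $n\in\{3,4\}$. Let $n\ge6$ be even, and let $f$ elect the Condorcet winner if there is one. Otherwise $f$ elects the last choice of voter 1 if voters 2 and 3 have the same first choice, and the last choice of voter 2 if they do not.

If all ballots in $D$ have the same first choice, then $f$ is constant on $D$. Assume they do not, and fix a voter $i$ and $P,Q\in D$. By (1), it suffices to show that the last choice of $P$ lies in $\Omega_i(Q)$.

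Let $j=2$ if $i=1$, and $j=1$ otherwise. Split the voters into two equal halves so that

- $i$ and $j$ are in the same half exactly when $P$ and $Q$ have the same first choice, and
- voters 2 and 3 are in the same half exactly when $j=1$.

Both conditions can be met, because each half has at least three voters.

Let $i$ report $Q$ and let $j$ report $P$. Complete the profile over $D$ so that each half has a common first choice and these two first choices differ. Then no outcome is a Condorcet winner, and $f$ elects the last choice of voter $j$. ∎
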